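\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\mode}{\mathsf{mode}}
\newcommand{\dd}{\mathrm{d}}

\title{Correntropy and the Classification of Learnable Location Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Correntropy based regression approaches the conditional mean, the conditional mode and, for special noise, the conditional median. This raises the question of which location functions can be learned by such a scheme, or by any scheme. We give a complete answer for smooth unimodal noise whose shape may vary freely with the input. A translation equivariant location functional can be learned uniformly, by any algorithm and at any rate, if and only if it maximizes the correntropy of a log-concave kernel or is one of two limiting cases: a shifted mode, or the minimizer of a convex loss. No continuity, monotonicity or loss function is assumed in advance. It follows that correntropy, with its modal limit, gives the only learnable functionals that reject remote outliers. It also follows that the only scale equivariant learnable functionals are the mode and the $L^r$-quantiles, $r\ge1$. Every learnable functional can be learned with the same rate exponent as in Gaussian regression. Every other sufficiently regular functional, including trimmed means and the Hodges--Lehmann functional, suffers from the curse of dimensionality, even if the target is constant and the noise depends smoothly on the input.
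\end{abstract}

\section{Introduction and Preliminaries}

Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ be an i.i.d.\ sample from a distribution $\rho$ on $\mathcal X\times\R$, with $\mathcal X\subset\R^d$ compact. In the model
\begin{equation}\label{model}
Y=f^\star(X)+\varepsilon,
\end{equation}
the function $f^\star$ acquires a meaning only once we say in which sense the noise is centered. Centering by the mean, the median or the mode gives three different location functions. Robust statistics offers many more, such as trimmed means, rank based functionals and redescending M-functionals.

Maximum correntropy criterion based regression (MCCR) \cite{LPP} selects from a hypothesis space $\cH$ the function
\begin{equation}\label{mccr}
f_{\mathbf z}=\arg\max_{f\in\cH}\frac1n\sum_{i=1}^nK(y_i-f(x_i)),
\end{equation}
usually with the Gaussian kernel $K(t)=e^{-t^2/\sigma^2}$. It learns the conditional mean when $\sigma\to\infty$ \cite{FHSYS}, the conditional mode when $\sigma\to0$ \cite{FFS}, and the conditional median under symmetric stable noise \cite{FY}. On this basis Feng \cite{Feng} presented MCCR as a unified approach to location functions. He asked whether it learns the median more generally, and whether similar schemes reach further location functions such as quantiles and expectiles.

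The guarantees for the mean and the mode in these works share a notable feature. They constrain each conditional noise distribution separately and ask nothing about how it changes with $x$. Only the complexity of $\cH$ enters the rate. In this paper we find all location functions that admit a guarantee of this kind.

\subsection{Location Functions and Their Learnability}

Let $\cS$ be the real Schwartz space on $\R$, with its usual metrizable topology. Let $\cU$ be the set of probability densities $p\in\cS$ that have exactly one critical point, denoted by $\mode(p)$, and satisfy $p''(\mode(p))<0$. These densities are positive and may be arbitrarily skewed. Their mean, median and mode are all well defined. We write $S_ap=p(\cdot-a)$.

\begin{definition}
A \emph{location functional} is any map $T:\cU\to\R$ such that $T(S_ap)=T(p)+a$ for all $p\in\cU$ and $a\in\R$. If $Y$ has density $p_x\in\cU$ given $X=x$, the associated \emph{location function} is $f^\star(x)=T(p_x)$.
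\end{definition}

Thus \eqref{model} holds with the noise centered by $T$. We define learnability through a very easy regression problem. For a compact set $\cK\subset\cU$, let $\cP(\cK)$ consist of the distributions $\rho$ for which $X$ is uniform on $[0,1]^d$, every $p_x$ lies in $\cK$, and $f^\star$ is a \emph{constant}.

\begin{definition}\label{def:learn}
$T$ is \emph{learnable} if for every compact $\cK\subset\cU$ there are estimators $\hat\theta_n=\hat\theta_n(\mathbf z)$ such that
\[
\lim_{n\to\infty}\ \sup_{\rho\in\cP(\cK)}\mathbb P\big(|\hat\theta_n-f^\star|>\eta\big)=0\qquad\text{for every }\eta>0 .
\]
\end{definition}

The estimators are arbitrary, they may depend on $\cK$, and no rate is required. Allowing nonconstant targets, unknown input distributions, or rougher and heavier tailed noise only makes the problem harder, so our negative results carry over to those settings. The notion will turn out not to depend on $d$.

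\subsection{Main Findings and Earlier Work}

Our main result, Theorem \ref{thm:main}, says that the learnable functionals are exactly the targets of \eqref{mccr} with a log-concave kernel, together with their zero bandwidth and infinite bandwidth limits. In this sense the unified approach of \cite{Feng}, once the kernel is allowed to vary, covers everything that any algorithm can learn. We deduce characterizations of correntropy and of the mean, median and mode, and we address the two questions above. We then show that the same boundary separates dimension free rates (Theorem \ref{thm:rate}) from the curse of dimensionality (Theorem \ref{thm:curse}).

The closest earlier results come from elicitation theory. Osband \cite{Osband} observed that the minimizer of an expected loss has convex level sets. Converses for continuous functionals on convex classes of distributions are proved by separation in \cite{SPWZ}, and the same condition governs multicalibration \cite{NR}. Translation equivariant functionals that have convex level sets and are \emph{monotone} in the stochastic order are described in \cite{Weber,BB,DBBZ}. That work leads, in essence, to convex losses. The role of power losses under scale equivariance goes back to \cite{BL}, and the losses that give consistent M-estimators of a prescribed functional are characterized in \cite{DFZ}. We borrow the separation idea, but these results do not apply here. The class $\cU$ is not convex and has empty interior, and monotonicity would exclude the mode and Gaussian correntropy. Moreover, the mode is learnable although it is not elicitable, even on smooth unimodal densities \cite{HF}.

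On the side of kernels, Ibragimov \cite{Ibragimov} proved that convolution with a probability measure preserves unimodality if and only if the measure is log-concave. Uniqueness of nonconvex M-functionals at unimodal distributions is studied in \cite{FD,Mizera}, and log-concave kernels are used to identify smoothed modes in \cite{DPS}. So it is essentially known that the functionals in our list are well defined. What is new is that the list is complete, with no kernel or loss given at the start.

Section \ref{sec:main} states and proves the classification. Section \ref{sec:cons} develops its consequences and the rates, and Section \ref{sec:end} concludes. The two rate theorems are proved in the appendix.

\section{MCCR: A Characterization through Learnability}\label{sec:main}

A log-concave probability measure on $\R$ either has a log-concave density or is a point mass.

\begin{definition}[Correntropy Functionals]\label{def:cf}
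We call $T$ a \emph{correntropy functional} if it has one of the following forms.
\begin{itemize}
\item \emph{Kernel type:} $T(p)=\arg\max_a\int p(a+t)\,\mu(\dd t)$, where $\mu$ is a log-concave probability measure.
\item \emph{Convex type:} $T(p)=\arg\min_a\int \ell(t)p(a+t)\,\dd t$, where $\ell$ is convex, grows at most polynomially, and tends to $+\infty$ at $\pm\infty$.
\end{itemize}
\end{definition}

If $\mu$ has density $K$, then $T(p)$ maximizes the correntropy $\E K(Y-a)$. If $\mu$ is the point mass at $b$, then $T=\mode-b$, which is the zero bandwidth limit. The convex type is the infinite bandwidth limit: the kernel $e^{-\ell/\sigma^2}$ is log-concave, and its loss $\sigma^2(1-e^{-\ell/\sigma^2})$ tends to $\ell$ as $\sigma\to\infty$.

For the kernel type we put $\ell=-\mu$. In all cases the \emph{loss} $\ell$ is then a tempered distribution, and $T(p)$ minimizes the risk
\[
R_p(a)=\langle\ell,\,p(a+\cdot)\rangle .
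\]

\begin{theorem}\label{thm:main}
A location functional $T$ is learnable if and only if it is a correntropy functional.

In that case its loss $\ell$ is unique in the following sense. If $\tilde\ell$ is a nonconstant tempered distribution and $T(p)$ minimizes $a\mapsto\langle\tilde\ell,p(a+\cdot)\rangle$ for every $p\in\cU$, then $\tilde\ell=c\,\ell+c'$ for some constants $c>0$ and $c'\in\R$.
\end{theorem}

Sufficiency will follow from Theorem \ref{thm:rate}. Necessity takes three steps. We show that a learnable functional has convex level sets, that these level sets are cut out by a single tempered distribution, and that unimodality forces this distribution to have one of the stated forms. First we check that Definition \ref{def:cf} makes sense.

\begin{lemma}\label{lem:well}
Let $\ell$ be a loss of either type. For $p\in\cU$, the risk $R_p$ has exactly one critical point $T(p)$, and this point is its global minimizer. The map $T$ is continuous. For every compact $\cK\subset\cU$ and $M>0$ there are $c_0,C_0>0$ such that
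\begin{equation}\label{margin}
c_0(a-T(p))^2\le R_p(a)-R_p(T(p))\le C_0(a-T(p))^2,\qquad p\in\cK,\ |a|\le M.
\end{equation}
\end{lemma}

\begin{proof}
Each derivative $R_p^{(j)}(a)$ is jointly continuous in $(p,a)$. The minimum of $R_p$ is attained: for the kernel type $R_p$ is negative and vanishes at infinity, and for the convex type it tends to infinity. We claim that $R_p''(a)>0$ at every critical point $a$. This gives uniqueness, since two strict local minima would enclose a local maximum.

For the convex type, $R_p''(a)=\int p(a+t)\,\ell''(\dd t)>0$. For a point mass the claim is part of the definition of $\cU$. Suppose that $\mu$ has density $K$. Since $\int K(t)p'(a+t)\,\dd t=0$, the point $t_0=\mode(p)-a$ is interior to the support of $K$. Let $\lambda$ be a supergradient of $\log K$ at $t_0$. Then $e^{-\lambda t}K(t)$ is nondecreasing to the left of $t_0$, nonincreasing to the right, continuous at $t_0$, and not constant. Hence $\nu=K'-\lambda K$ is a nonzero finite signed measure, nonnegative to the left of $t_0$, nonpositive to the right, and without an atom at $t_0$. Therefore
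\[
R_p''(a)=\int p'(a+t)\,K'(\dd t)=\int p'(a+t)\,\nu(\dd t)>0 .
\]

The strict signs of $R_p'$ at $T(p)\pm\eta$ persist when $p$ is perturbed, so $T$ is continuous. Finally, the quotient of the middle term of \eqref{margin} by $(a-T(p))^2$ equals $\int_0^1(1-s)R_p''\big(T(p)+s(a-T(p))\big)\dd s$. This expression is continuous and positive on the compact set $\cK\times[-M,M]$.
\end{proof}

\subsection{From Learnability to Convex Level Sets}

The next proof uses the familiar device of randomizing a nuisance function on a fine partition; see, e.g., \cite{RR}.

\begin{lemma}\label{lem:mix}
Let $T$ be learnable. Then $T$ is continuous. Moreover, if $q_0,q_1\in\cU$ satisfy $T(q_0)=T(q_1)$, and $q_s=(1-s)q_0+sq_1$ belongs to $\cU$ for some $s\in(0,1)$, then $T(q_s)=T(q_0)$.
\end{lemma}

\begin{proof}
Let $p_k\to p$ in $\cU$ and take $\cK=\{p,p_1,p_2,\dots\}$. Given $\eta>0$, fix $n$ such that $\hat\theta_n$ is within $\eta$ of $f^\star$ with probability at least $3/4$ throughout $\cP(\cK)$. Consider outputs that are independent of the inputs. The law of the sample under $p_k$ converges in total variation to its law under $p$. So $|T(p_k)-T(p)|\le2\eta$ for large $k$.

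For the second claim take $\cK=\{q_0,q_1,q_s\}$ and fix $n$ in the same way. Cut the cube into $4n^2$ cells of equal volume. Independently on each cell, set $p_x=q_1$ with probability $s$ and $p_x=q_0$ otherwise. Every outcome is a member of $\cP(\cK)$ with $f^\star=T(q_0)$. With probability at least $3/4$ the inputs fall in distinct cells, and given such inputs the outputs are i.i.d.\ with density $q_s$. The averaged law of the sample is thus within $1/4$ in total variation of its law under $p_x\equiv q_s$. Under the latter law, $\hat\theta_n$ is within $\eta$ of $T(q_0)$ with probability at least $1/2$, and within $\eta$ of $T(q_s)$ with probability at least $3/4$. Hence $|T(q_s)-T(q_0)|\le2\eta$, and $\eta$ was arbitrary.
\end{proof}

We now drop the normalization. Let $\cC=\{cp:c>0,\ p\in\cU\}$ and set $T(cp)=T(p)$. Although $\cC$ is not convex, it is covered by convex cones. For $m\in\R$, and for a compact interval $J=[u,v]$ with $u<v$, put
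\begin{align*}
\cC_m&=\{p\in\cC:\mode(p)=m\},\\
\cC_J&=\{p\in\cS:\ p'>0\text{ on }(-\infty,u],\ \ p''<0\text{ on }J,\ \ p'<0\text{ on }[v,\infty)\}.
\end{align*}
Both are convex cones in $\cC$. An element of $\cC$ lies in $\cC_J$ exactly when $p'(u)>0>p'(v)$ and $p''<0$ on $J$, so $\cC_J$ is relatively open in $\cC$. Each $p\in\cC_m$ lies in $\cC_J$ for all sufficiently short $J$ centered at $m$. By Lemma \ref{lem:mix}, every learnable functional satisfies
\begin{equation}\label{H}
T\text{ is continuous, and its level sets within each }\cC_J\text{ are convex.}\tag{H}
\end{equation}

\subsection{From Convex Level Sets to a Score}

The cones $\cC_J$ have empty interior in $\cS$, because a small perturbation can create oscillations in the tails. The following lemma serves as a substitute for an interior point.

\begin{lemma}\label{lem:absorb}
If $\varphi_k\to0$ in $\cS$, there are $w\in\cC_J$ and positive numbers $\eta_k\to0$ such that $\eta_kw+\varphi_k\in\cC_J$ for all $k$.
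\end{lemma}

\begin{proof}
Since $\cS$ is metrizable, we can choose $\eta_k\to0$ so that $B=\{\varphi_k/\eta_k\}$ is bounded in $\cS$ \cite[Theorem 1.28]{Rudin}. After a translation, $J$ is centered at $0$. For $j\ge0$ let $s_j=2^j|J|$ and $g_j(t)=e^{-t^2/(2s_j^2)}$. Then $g_j\in\cC_J$, and $|g_j'(t)|\ge e^{-2}/s_j$ for $s_j\le|t|\le2s_j$. The numbers
\[
a_j=e^2s_j\sup\{|\varphi'(t)|:\varphi\in B,\ |t|\ge s_j\}
\]
decay faster than every power of $s_j$. Hence, for $A>0$, the series $w=Ag_0+\sum_ja_jg_j$ converges in $\cS$ to an element of $\cC_J$. All $g_j'(t)$ have the sign of $-t$, so $|w'|>|\varphi'|$ on $\{|t|\ge s_0\}$ for every $\varphi\in B$. If $A$ is large, we also have $|w'|>|\varphi'|$ on $\{|J|/2\le|t|\le s_0\}$ and $w''<-|\varphi''|$ on $J$. Thus $w+B\subset\cC_J$.
\end{proof}

\begin{lemma}\label{lem:unique}
Let $C=\cC_J\cap\cC_{J'}$ and let $L,\tilde L$ be tempered distributions. Suppose that $L$ takes both signs on $C$ and that $\tilde L$ vanishes on $C\cap\ker L$. Then $\tilde L$ is a multiple of $L$.
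\end{lemma}

\begin{proof}
Fix $q\in C$ with $L(q)=-1$ and put $c=-\tilde L(q)$. If $p\in C$ and $L(p)>0$, then $p+L(p)q\in C\cap\ker L$, so $\tilde L(p)=cL(p)$. The same applies to $p+\eta\varphi$ for $\varphi\in C_c^\infty$ and small $\eta$. Hence $\tilde L=cL$ on $C_c^\infty$, which is dense in $\cS$.
\end{proof}

\begin{proposition}\label{prop:score}
Let $T$ be a location functional satisfying \eqref{H}, and let $Z=\{p\in\cC:T(p)=0\}$. There is a tempered distribution $L$ such that $\operatorname{sgn}L=\operatorname{sgn}T$ on every $\cC_J$ that meets $Z$.
\end{proposition}

\begin{proof}
Fix such a $J$. Let $P$ and $N$ be the subsets of $\cC_J$ on which $T>0$ and $T<0$, respectively. Small translations show that every point of $Z\cap\cC_J$ lies in the closure of both sets. In particular, both are nonempty.

The cone $P$ is convex. Indeed, suppose that a segment with endpoints in $P$ contains a point at which $T\le0$. By continuity, $T$ takes one and the same positive value on both sides of that point, contradicting \eqref{H}. Likewise $N$ is convex. So $P-N$ is convex, and it does not contain $0$.

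The set $P-N$ is also open in $\cS$. To see this, let $p\in P$, $q\in N$ and $\varphi_k\to0$. With $w$ and $\eta_k$ from Lemma \ref{lem:absorb}, write
\[
p-q+\varphi_k=(p+\eta_kw+\varphi_k)-(q+\eta_kw).
\]
The two brackets lie in $\cC_J$ and converge to $p$ and $q$, so for large $k$ they lie in $P$ and $N$.

By the Hahn--Banach theorem, some continuous linear functional $L_J$ is positive on $P-N$. Scaling gives $L_J\ge0$ on $P$ and $L_J\le0$ on $N$, and hence $L_J=0$ on $Z\cap\cC_J$. Given $p\in P$ and $q\in N$, some $(1-s)p+sq$ with $0<s<1$ lies in $Z$, so $(1-s)L_J(p)=-sL_J(q)$. Since $L_J(p)>L_J(q)$, neither value is zero. Thus $\operatorname{sgn}L_J=\operatorname{sgn}T$ on $\cC_J$.

It remains to glue these functionals. If $z\in Z\cap\cC_J\cap\cC_{J'}$, small translations of $z$ show that $T$ takes both signs on $\cC_J\cap\cC_{J'}$. By Lemma \ref{lem:unique}, $L_{J'}$ is a positive multiple of $L_J$. The ray generated by $L_J$ is therefore a well defined and locally constant function of $z\in Z$. But $Z$ is connected, being the image of the convex set $\cC_0$ under the continuous map $p\mapsto S_{-T(p)}p$. So the ray is the same for all $z$.
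\end{proof}

\subsection{From the Score to the Kernel}

We say that a distribution $G$ \emph{rises across} $m$ if there is a constant $c$ such that $G\le c$ on $(-\infty,m)$ and $G\ge c$ on $(m,\infty)$, in the sense of distributions. It \emph{falls across} $m$ if $-G$ rises across $m$.

\begin{lemma}\label{lem:dual}
Let $G$ be a tempered distribution. If $\langle G',p\rangle\ge0$ for all $p\in\cC_m$, then $G$ rises across $m$. The converse holds if $G$ is a locally integrable function.
\end{lemma}

\begin{proof}
Let $\varphi_-$ and $\varphi_+$ be smooth probability densities with compact supports in $(-\infty,m)$ and $(m,\infty)$. Put $u(t)=\int_{-\infty}^t(\varphi_--\varphi_+)$. Then $u+\eta p\in\cC_m$ for $p\in\cC_m$ and $\eta>0$. Letting $\eta\to0$ gives $\langle G,\varphi_+\rangle-\langle G,\varphi_-\rangle=\langle G',u\rangle\ge0$, and we may take $c=\sup_{\varphi_-}\langle G,\varphi_-\rangle$. For the converse, note that $\langle G',p\rangle=\langle G-c,-p'\rangle$ and that $(G-c)(-p')\ge0$ almost everywhere, and approximate $p'$ by smooth cutoffs.
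\end{proof}

\begin{proposition}\label{prop:class}
A location functional satisfying \eqref{H} is a correntropy functional.
\end{proposition}

\begin{proof}
The set $I=\{\mode(p):p\in Z\}=-T(\cC_0)$ is an interval, and $T(\cC_m)=m-I$ for every $m$. If $I=\{b\}$, then $T=\mode-b$ and we are done. Otherwise let $(\alpha,\beta)$ be the interior of $I$, where $-\infty\le\alpha<\beta\le\infty$.

Let $L$ be given by Proposition \ref{prop:score}, and let $\ell$ be a tempered distribution with $\ell'=L$. Since $L$ vanishes on $Z$, the point $T(p)$ is a critical point of $a\mapsto\langle\ell,p(a+\cdot)\rangle$ for every $p$. By Lemma \ref{lem:well}, it suffices to show that $\ell$ is a loss of one of the two types, up to a positive factor and an additive constant.

\medskip\noindent\emph{Step 1: a differential inequality.} Fix $m\in(\alpha,\beta)$. Each element of $\cC_m$ lies in a common $\cC_J$ with an element of $Z\cap\cC_m$. Hence $\operatorname{sgn}L=\operatorname{sgn}T$ on $\cC_m$, and $L$ takes both signs there. If $p\in\cC_m$ and $L(p)=0$, then $L(S_ap)>0$ for small $a>0$. Differentiating at $a=0$ gives $L'(p)\ge0$, where $L'$ is the distributional derivative of $L$.

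In particular, $L'(p)\ge-L'(q)$ whenever $p,q\in\cC_m$ satisfy $L(p)=1$ and $L(q)=-1$. Choose a real number $\lambda_m$ between $\sup_q(-L'(q))$ and $\inf_pL'(p)$. Then $L'\ge\lambda_mL$ on $\cC_m$. By Lemma \ref{lem:dual} applied to $\ell'-\lambda_m\ell$, there is a constant $c_m$ such that
\begin{equation}\label{key}
\ell'\le\lambda_m\ell+c_m\ \text{ on }(-\infty,m),\qquad \ell'\ge\lambda_m\ell+c_m\ \text{ on }(m,\infty).
\end{equation}

The distribution $(e^{-\lambda_mt}\ell)'-c_me^{-\lambda_mt}$ has a sign on each side of $m$, so away from $m$ the loss $\ell$ is a function of locally bounded variation. Using two values of $m$, we see that this holds on all of $\R$. We take the version of $\ell$ that equals the average of its one-sided limits. Between two points of $(\alpha,\beta)$, \eqref{key} bounds $\ell'$ from both sides, so $\ell$ is locally Lipschitz on $(\alpha,\beta)$. At each $m\in(\alpha,\beta)$ where $\ell$ is differentiable, \eqref{key} gives
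\begin{equation}\label{touch}
\ell'(m)=\lambda_m\ell(m)+c_m .
\end{equation}

\medskip\noindent\emph{Step 2: behavior at the endpoints.} We record three facts.
\begin{itemize}
\item[(a)] $\ell$ neither rises nor falls across any $m\in(\alpha,\beta)$.
\item[(b)] If $\beta<\infty$, then $\ell$ rises across $\beta$. If $\alpha>-\infty$, then $\ell$ falls across $\alpha$.
\item[(c)] If $\ell$ is nonincreasing on $(\alpha,\beta)$, then $\beta<\infty$. If it is nondecreasing there, then $\alpha>-\infty$.
\end{itemize}
Fact (a) follows from Lemma \ref{lem:dual}, because $L$ takes both signs on $\cC_m$. For (b), let $p\in\cC_\beta$, so that $T(p)\ge0$. If $T(p)=0$, then $L(p)=0$. If $T(p)>0$, then Step 1 gives $L(S_{-\eta}p)>0$ for small $\eta>0$, so $L(p)\ge0$. Now apply Lemma \ref{lem:dual}. For (c), if $\ell$ were nonincreasing on $(\alpha,\beta)$ with $\beta=\infty$, then by (b) it would fall across every $m>\alpha$, contradicting (a). The second halves of (b) and (c) are symmetric.

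From here on we use only \eqref{key}, \eqref{touch}, (a)--(c), and the fact that $\ell*\varphi$ grows at most polynomially for $\varphi\in C_c^\infty$. These properties are preserved under the reflection $t\mapsto-t$, which changes the signs of the $\lambda_m$.

\medskip\noindent\emph{Step 3: the case in which all $\lambda_m$ vanish.} By \eqref{key},
\begin{equation}\label{support}
\ell(t)\ge\ell(m)+c_m(t-m)\quad\text{for all }t\in\R,\qquad\text{whenever }\lambda_m=0 .
\end{equation}
Suppose first that $(\alpha,\beta)=\R$. Then $\ell$ is convex. It is not monotone by (a), so it tends to $+\infty$ at both ends. Jensen's inequality gives $\ell\le\ell*\varphi$ for an even density $\varphi\in C_c^\infty$, so $\ell$ grows at most polynomially. This is the convex type.

Otherwise we may assume that $\beta<\infty$. By (b), $\ell$ is bounded above on $(-\infty,\beta)$, so \eqref{support} forces $c_m\ge0$ for all $m$. Hence $\ell$ is nondecreasing on $(\alpha,\beta)$, and $\alpha>-\infty$ by (c). The symmetric argument now gives $c_m\le0$, so $\ell$ is constant on $(\alpha,\beta)$. By the two halves of (b), $\ell$ equals a single constant $\kappa$ outside $[\alpha,\beta]$ and is at most $\kappa$ inside. By (a), $\kappa-\ell$ is a positive multiple of the indicator of $(\alpha,\beta)$ almost everywhere. This is a log-concave kernel.

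\medskip\noindent\emph{Step 4: the case in which some $\lambda_m$ is nonzero.} Whenever $\lambda_m\ne0$, put $\kappa_m=-c_m/\lambda_m$. Then \eqref{key} says that
\begin{equation}\label{tilt}
e^{-\lambda_mt}(\kappa_m-\ell(t))\ \text{ is nondecreasing on }(-\infty,m]\text{ and nonincreasing on }[m,\infty).
\end{equation}
Suppose that $\lambda_m>0$. If $\ell(t_0)>\kappa_m$ for some $t_0>m$, then \eqref{tilt} gives an exponentially growing lower bound for $\ell$, which is impossible. Also, $\kappa_m-\ell(t)\le(\kappa_m-\ell(m))e^{\lambda_m(t-m)}$, and the right side tends to $0$ as $t\to-\infty$. Together with the reflected statement, this shows that
\begin{align}
\lambda_m>0\quad&\Longrightarrow\quad \ell\le\kappa_m\text{ on }(m,\infty)\ \text{ and }\ \liminf_{t\to-\infty}\ell(t)\ge\kappa_m,\label{plus}\\
\lambda_m<0\quad&\Longrightarrow\quad \ell\le\kappa_m\text{ on }(-\infty,m)\ \text{ and }\ \liminf_{t\to+\infty}\ell(t)\ge\kappa_m.\label{minus}
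\end{align}

By reflection we may assume that $\lambda_{m_0}>0$ for some $m_0$. Put $\kappa=\kappa_{m_0}$. We claim that there is a constant $\kappa'$ with
\begin{equation}\label{other}
\ell\le\kappa'\text{ near }-\infty\qquad\text{and}\qquad\liminf_{t\to+\infty}\ell(t)\ge\kappa'.
\end{equation}
This follows from (b) if $\beta<\infty$, and from \eqref{minus} if some $\lambda_m$ is negative. In the remaining case, $\beta=\infty$ and all $\lambda_m\ge0$. Let $m>\alpha$ be a point of differentiability. If $\lambda_m>0$, then $\ell'(m)=\lambda_m(\ell(m)-\kappa_m)\le0$ by \eqref{touch} and \eqref{plus}. If $\lambda_m=0$, then $\ell'(m)=c_m\le0$ by \eqref{support}, since $\ell\le\kappa$ on $(m_0,\infty)$. So $\ell$ is nonincreasing on $(\alpha,\infty)$, contradicting (c). The claim is proved.

Comparing \eqref{other} with \eqref{plus} at $m_0$, we find that $\kappa'=\kappa$ and that $K=\kappa-\ell$ tends to $0$ at both ends. Moreover, $K\ge0$ near $-\infty$ and on $(m_0,\infty)$, so $K\ge0$ everywhere by \eqref{tilt}. The constants implicit in (b) must equal the common limit $\kappa$ of $\ell$ at $\pm\infty$. Hence $K$ vanishes outside $[\alpha,\beta]$.

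Finally, let $m\in(\alpha,\beta)$. If $\lambda_m\neq0$, then $\kappa_m=\kappa$ by \eqref{plus} or \eqref{minus}. If $\lambda_m=0$, then $c_m=0$ by \eqref{support}, since $\ell$ is bounded. In both cases we obtain
\[
K(t)\le K(m)\,e^{\lambda_m(t-m)}\qquad\text{for all }t\in\R .
\]
Since $K$ is not identically zero, it is positive on $(\alpha,\beta)$, and $\log K$ has an upper supporting line at every point of this interval. Thus $K$ agrees almost everywhere with a log-concave function. It vanishes at infinity and is therefore integrable. This is the kernel type.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Necessity follows from Lemma \ref{lem:mix} and Proposition \ref{prop:class}. For sufficiency, apply Theorem \ref{thm:rate} below, whose proof uses only Lemma \ref{lem:well}, to the constant functions with values in the compact set $T(\cK)$.

For uniqueness, Lemma \ref{lem:well} shows that $\langle\ell',p\rangle=-R_p'(0)$ has the sign of $T(p)$. The distribution $\tilde\ell'$ vanishes on $Z$. Lemma \ref{lem:unique}, applied on any $\cC_J$ that meets $Z$, gives $\tilde\ell'=c\,\ell'$. Here $c\neq0$ because $\tilde\ell$ is nonconstant, and $c>0$ because $T(p)$ minimizes both risks.
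\end{proof}

\section{MCCR: Consequences for Learning Location Functions}\label{sec:cons}

We shall use the following elementary observation several times.
\begin{itemize}
\item[($*$)] Suppose that $F_k$ is nonincreasing to the left of $a_k$ and nondecreasing to the right, and that $F$ is strictly decreasing to the left of $a$ and strictly increasing to the right. If $F_k\to F$ pointwise or locally in $L^1$, then $a_k\to a$.
\end{itemize}
Indeed, if $a_k\ge a+\eta$ infinitely often, then $F$ is nonincreasing on a subset of full measure of $(a,a+\eta)$. The other side is symmetric.

\subsection{Learning with Rejection of Outliers}

We say that $T$ \emph{rejects remote outliers} if $T((1-\eta)p+\eta q_k)\to T(p)$ whenever $p\in\cU$, $0<\eta<1$, the mixtures lie in $\cU$, and the mass that the densities $q_k$ give to each bounded interval tends to zero.

\begin{corollary}\label{cor:robust}
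A location functional is learnable and rejects remote outliers if and only if it is of kernel type.
\end{corollary}

\begin{proof}
For the kernel type, the risk of the mixture converges locally in $L^1$ to $(1-\eta)R_p$, and ($*$) applies.

For the convex type, let $\psi$ be the right derivative of $\ell$, and let $p$ have mode $0$. The uniform density on $[0,k]$ can be approximated, in every polynomially weighted $L^1$ norm, by members of $\cU$ with mode $0$. Since $\psi(+\infty)>0$, we can choose such members $q_k$ whose mass escapes to infinity and for which $\E_{q_k}\psi(Y-T(p)-1)\ge c>0$ for large $k$. Choose $a\in(T(p),T(p)+1)$ with $(1-\eta)\E_p\psi(Y-a)+\eta c>0$. The mixtures lie in $\cU$, and their risks have negative derivative at $a$ for large $k$. Their locations therefore exceed $a$.
\end{proof}

The uniqueness statement in Theorem \ref{thm:main} also sorts the usual nonconvex losses. The Welsch loss, Tukey's biweight and the truncated square loss are each a constant minus a log-concave kernel, so their targets are learnable. The Cauchy loss $\log(1+t^2)$ and the Geman--McClure loss $t^2/(1+t^2)$ are of neither type. No translation equivariant choice of their minimizers is learnable on $\cU$.

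\subsection{Learning the Mean, the Median and the Mode}

We call $T$ \emph{scale equivariant} if it is multiplied by $s$ when $Y$ is multiplied by $s>0$, and \emph{reflection equivariant} if it changes sign with $Y$. The \emph{$L^r$-quantile} of level $\tau\in(0,1)$ is the functional with loss
\[
\ell_{r,\tau}(t)=\tau\,t_+^r+(1-\tau)\,t_-^r,\qquad r\ge1 .
\]
The cases $r=1$ and $r=2$ are the quantiles and the expectiles.

\begin{corollary}\label{cor:scale}
The learnable scale equivariant location functionals are exactly the mode and the $L^r$-quantiles. Among them, those continuous in total variation are the mode and the quantiles. If reflection equivariance is required as well, only the mode and the median remain.
\end{corollary}

\begin{proof}
The listed functionals are learnable and scale equivariant. Conversely, if $T$ is scale equivariant, every dilation of its loss represents $T$. For the kernel type, uniqueness makes $\mu$ invariant under dilations, so $\mu$ is the point mass at $0$. For the convex type, it gives $\psi(st)=c(s)\psi(t)$ with $c(s)>0$. The nondecreasing function $\psi$ takes both signs, so it is positive on $(0,\infty)$ and negative on $(-\infty,0)$. The function $c(s)=\psi(s)/\psi(1)$ is multiplicative and nondecreasing, so $c(s)=s^{r-1}$ for some $r\ge1$. Thus $T$ is an $L^r$-quantile.

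Quantiles are continuous in total variation at positive densities, and the mode is continuous by ($*$). Let $r>1$. As $T$ is not the mode, there is $p\in\cU$ with mode $0$ and $\E_p\psi(Y)\ne0$. With $\eta=s^{1-r}$, the densities $(1-\eta)p+\eta s^{-1}p(\cdot/s)$ lie in $\cU$ and tend to $p$ in total variation as $s\to\infty$. The expectation of $\psi(Y-a)$ under them tends to $\E_p\psi(Y-a)+\E_p\psi(Y)$, which has a fixed nonzero sign for $a$ near $T(p)$. So their locations do not tend to $T(p)$. Finally, reflection equivariance and uniqueness force $\tau=1/2$.
\end{proof}

For example, consider the symmetrically trimmed means with trimming fraction in $(0,1/2)$, the average of the two quartiles, and the Hodges--Lehmann functional. They are scale and reflection equivariant and continuous in total variation. They differ from the median and the mode at members of $\cU$ close to the exponential density. Hence none of them is learnable.

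We now return to the questions of \cite{Feng}. Let $T_\sigma$ be the target of MCCR with the kernel $e^{-t^2/\sigma^2}$. By Lemma \ref{lem:well}, $T_\sigma(p)$ is the median for every $\sigma$ when $p\in\cU$ is symmetric. Without symmetry, no schedule for $\sigma$ works.

\begin{corollary}
There is no sequence $\sigma_n$ such that $T_{\sigma_n}$ converges pointwise on $\cU$ to the median, to another quantile, or to an expectile other than the mean.
\end{corollary}

\begin{proof}
Along a subsequence, $\sigma_n\to\sigma\in[0,\infty]$. Apply ($*$) to the suitably normalized risks. The limit of $T_{\sigma_n}$ is the mode if $\sigma=0$, the mean if $\sigma=\infty$, and $T_\sigma$ otherwise. By uniqueness of the loss, none of these is one of the functionals listed.
\end{proof}

What has to change is the kernel. With $K=\exp(-\ell_{r,\tau}/\sigma^2)$, the same argument shows that the target of \eqref{mccr} tends to the $L^r$-quantile as $\sigma\to\infty$ and to the mode as $\sigma\to0$. In particular, the Laplace kernel joins the mode to the median, just as the Gaussian kernel joins it to the mean.

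\subsection{Learning Rates and the Curse of Dimensionality}

Definition \ref{def:learn} asks for very little. Nevertheless, every learnable functional admits fast exponential-type bounds over general hypothesis spaces. Let $\cH\subset C(\mathcal X)$ be compact, and let $\cH_\eta\subset\cH$ be a finite $\eta$-net in the uniform norm. For a function $\ell_n:\R\to\R$, set
\[
f_{\mathbf z}=\arg\min_{f\in\cH_\eta}\frac1n\sum_{i=1}^n\ell_n(y_i-f(x_i)).
\]
We write $\|\cdot\|_{2,\rho}$ for the $L^2$ norm of the input distribution.

\begin{theorem}\label{thm:rate}
Let $T$ be a correntropy functional and let $\gamma>0$. There are Lipschitz functions $\ell_n$, depending only on $T$, $\gamma$ and $n$, with the following property. Suppose that all $p_x$ lie in a compact set $\cK\subset\cU$ and that $f^\star\in\cH$, the input distribution being arbitrary. Then for $0<\delta<1$, with probability at least $1-\delta$,
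\[
\|f_{\mathbf z}-f^\star\|_{2,\rho}^2\le C\Big(\eta^2+n^{\gamma-1}\log\frac{2|\cH_\eta|}{\delta}\Big).
\]
The constant $C$ depends only on $T$, $\gamma$, $\cK$ and $\sup_{f\in\cH}\|f\|_\infty$. If the loss $\ell$ of $T$ is itself a Lipschitz function, the bound holds with $\ell_n=\ell$ and $\gamma=0$.
\end{theorem}

If $\log|\cH_\eta|=O(\eta^{-\zeta})$, the choice $\eta=n^{-1/(2+\zeta)}$ gives the rate $n^{\gamma-2/(2+\zeta)}$. The exponent $2/(2+\zeta)$ cannot be improved in general, since it is optimal for H\"older balls under Gaussian noise \cite{Stone}. For a constant target, the error is $O_{\mathbb P}(n^{\gamma-1/2})$ for every $\gamma>0$, in every dimension.

One might suspect that the other functionals fail only because Lemma \ref{lem:mix} lets the noise change abruptly. We show that smooth dependence on $x$ does not repair the failure in high dimensions. For an integer $k\ge1$, call $T$ \emph{regular of order $k$} if
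\begin{itemize}
\item[(i)] on each compact subset of $\cU$, $T$ is Lipschitz with respect to some continuous seminorm of $\cS$;
\item[(ii)] along each closed segment in $\cU$, $T$ has bounded weak derivatives up to order $k$.
\end{itemize}
For $k=1$, condition (ii) follows from (i). Trimmed means, averages of quantiles and the Hodges--Lehmann functional are regular of every order, by the positivity of the densities and the implicit function theorem. Let $\cP_k(\cK)$ consist of those $\rho\in\cP(\cK)$ for which all weak partial derivatives of $x\mapsto p_x(y)$ of orders $1,\dots,k$ are bounded by $1$, for every $y$.

\begin{theorem}\label{thm:curse}
Let $T$ be a location functional that is regular of order $k$ and is not a correntropy functional. There are a compact set $\cK\subset\cU$ and, for each $d$, a constant $c>0$ such that for all $n$,
\[
\inf_{\hat\theta_n}\ \sup_{\rho\in\cP_k(\cK)}\mathbb P\big(|\hat\theta_n-f^\star|\ge c\,n^{-4k/d}\big)\ge\frac14 .
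\]
\end{theorem}

Among regular functionals, the correntropy functionals are therefore exactly those whose rate exponent does not tend to zero as the dimension grows.

\section{Conclusion and Future Work}\label{sec:end}

Correntropy was introduced as one robust criterion among many. We have shown that, for unimodal noise of unknown and varying shape, it is forced by the requirement that the target be learnable. Log-concave kernels and their two limits account for all learnable location functions. Scale equivariance then leaves the $L^r$-quantiles, which include the mean and the median, and one further functional, the mode.

Several questions remain open. Our proof uses the order of the real line, and the classification for vector valued outputs is unknown. Smaller noise classes, such as log-concave densities, may admit more learnable functionals. We have not determined when the factor $n^\gamma$ in Theorem \ref{thm:rate} can be removed, nor the sharp exponent in Theorem \ref{thm:curse}. Finally, our results are statistical and do not address the cost of optimization.

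\section*{Appendix}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Let $M>0$ bound the functions in $\cH$. We first construct $B$-Lipschitz functions $\ell_n$ with $1\le B^2\le Cn^\gamma$ and
\begin{equation}\label{approx}
\Big|\int\ell_n(t)p(a+t)\,\dd t-R_p(a)\Big|\le\frac Cn,\qquad p\in\cK,\ |a|\le M .
\end{equation}
If $\ell$ is Lipschitz, take $\ell_n=\ell$. In general, there is an integer $j_0$ such that
\[
|\langle\ell,\varphi\rangle|\le C\max_{j\le j_0}\sup_t(1+|t|)^{j_0}|\varphi^{(j)}(t)|,\qquad\varphi\in\cS .
\]
Let $\chi\in C_c^\infty$ be even and equal to $1$ near $0$, and let $\omega\in\cS$ have Fourier transform $\chi$. For $N\ge1$ put $\chi_N=\chi(\cdot/N)$, $\omega_N=N\omega(N\cdot)$ and
\[
\ell^{[N]}(t)=\langle\ell,\ \chi_N\,\omega_N(\cdot-t)\rangle .
\]
This function is bounded and has Lipschitz constant $O(N^{2j_0+2})$. It satisfies $\int\ell^{[N]}\varphi=\langle\ell,\chi_N(\omega_N*\varphi)\rangle$. For every $j$, the difference $\chi_N\varphi-\varphi$ is $O(N^{-j})$ in each Schwartz seminorm, uniformly on bounded subsets of $\cS$. Taking Fourier transforms, the same holds for $\omega_N*\varphi-\varphi$, and hence for $\chi_N(\omega_N*\varphi)-\varphi$. The set $\{p(a+\cdot):p\in\cK,\ |a|\le M\}$ is bounded. So $\ell_n=\ell^{[N]}$ with $N=n^{\gamma/(4j_0+4)}$ has the required properties.

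For $f\in\cH_\eta$ let $W_f=\ell_n(Y-f(X))-\ell_n(Y-f^\star(X))$, let $\overline W_f$ be its sample average, and put $e_f=\|f-f^\star\|_{2,\rho}$. Then $|W_f|\le2MB$ and $\E W_f^2\le B^2e_f^2$. By \eqref{margin} and \eqref{approx},
\[
c_0e_f^2-C/n\le\E W_f\le C_0e_f^2+C/n .
\]
Put $\Lambda=\log(2|\cH_\eta|/\delta)$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$, every $f\in\cH_\eta$ satisfies
\[
|\overline W_f-\E W_f|\le Be_f\sqrt{2\Lambda/n}+CB\Lambda/n\le\tfrac12c_0e_f^2+CB^2\Lambda/n .
\]
Choose $f_0\in\cH_\eta$ with $e_{f_0}\le\eta$. On this event,
\[
\tfrac12c_0e_{f_{\mathbf z}}^2-CB^2\Lambda/n\le\overline W_{f_{\mathbf z}}\le\overline W_{f_0}\le C\eta^2+CB^2\Lambda/n,
\]
which gives the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:curse}]
We construct a curve of densities with a common location whose averages have a different location, and we hide the curve in a random field. Hiding a second order effect behind small random bumps is known from variance estimation \cite{WBCL}. To find the curve we use an exponential barrier, as in Hopf's maximum principle.

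\medskip\noindent\emph{Step 1: the compact set.} By (i), $T$ is continuous, and by Proposition \ref{prop:class} it violates \eqref{H}. So some $\cU\cap\cC_J$ contains a segment $q_s=(1-s)q_0+sq_1$, $0\le s\le1$, on which $g(s)=T(q_s)$ is nonconstant while $g(0)=g(1)$. Reflecting the output and $T$ if necessary, we may assume that $\max g>g(0)$.

Choose $a_0>0$ such that $S_aq_0$ and $S_aq_1$ lie in $\cC_J$ for $|a|\le a_0$. Let $\cK$ be the set of all mixtures of the densities $S_aq_s$ with $|a|\le a_0$ and $0\le s\le1$. This is the closed convex hull of a compact set in a Fr\'echet space, so it is compact \cite[Theorems 3.20 and 3.28]{Rudin}. It lies in $\cU\cap\cC_J$, because the strict inequalities defining $\cC_J$ survive integration. Let $\|\cdot\|$ be a continuous seminorm with respect to which $T$ is $1$-Lipschitz on $\cK$. In particular, $g$ is Lipschitz.

\medskip\noindent\emph{Step 2: the random field.} From a unit rate Poisson process on $\R^d$, delete every point that has another point within distance $2$. At each remaining point place a copy of a fixed nonzero smooth bump, bounded by $1$ and supported in the unit ball, with an independent fair random sign. The sum $\xi(x)$ of these disjoint bumps is a stationary field. It satisfies $|\xi|\le1$, and each of its derivatives has a deterministic bound. The variable $V=\xi(0)$ has mean zero and variance $v>0$. Since $\xi(x)$ is determined by the signed process within distance $3$ of $x$, values at points with pairwise distances above $6$ are independent.

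\medskip\noindent\emph{Step 3: a curved level set.} For $s\in(0,1)$ and small $u$, put
\[
\Delta(u)=g(s+u)-g(s),\qquad Q(u)=S_{-\Delta(u)}\,q_{s+u}.
\]
Then $Q(u)\in\cK$ and $T(Q(u))=g(s)$. For small $\eta>0$ let $\overline Q=\E Q(\eta V)\in\cK$ and $D=-\E\Delta(\eta V)$. Since $|\Delta(u)|\le C|u|$, Taylor's formula gives
\[
\|Q(u)-q_s-u(q_1-q_0)-\Delta(u)q_s'\|\le C|u|\,|\Delta(u)|,\qquad \|S_Dq_s-q_s+Dq_s'\|\le CD^2,
\]
where $q_s'$ is the derivative in $y$. We have $\E V=0$, $D^2\le C\eta\,\E|\Delta(\eta V)|$ and $T(S_Dq_s)=g(s)+D$. Comparing $\overline Q$ with $S_Dq_s\in\cK$, we obtain
\begin{equation}\label{gap}
T(\overline Q)-g(s)\ge D-C_1\eta\,\E|\Delta(\eta V)|,
\end{equation}
with a constant $C_1>0$ that does not depend on $s$ or $\eta$.

We now choose $s$. Put $A=16C_1/v$. For a sufficiently small $\kappa>0$, the function $g(s)+\kappa e^{As}$ attains its maximum over $[0,1]$ at an interior point. Fix this point as $s$, and put $b=\kappa Ae^{As}$. For small $u$,
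\[
\Delta(u)\le-\frac bA(e^{Au}-1)\le-bu-\frac{Ab}4u^2 .
\]
Hence $D\ge Abv\eta^2/4$. Since $\Delta(u)+bu\le0$, we also have
\[
\E|\Delta(\eta V)|\le D+b\eta\le D+\frac{4D}{Av\eta}.
\]
Inserting this into \eqref{gap}, we find that for all sufficiently small $\eta$,
\[
T(\overline Q)-g(s)\ge D\Big(1-C_1\eta-\frac14\Big)\ge\frac D2\ge\frac{Abv}8\,\eta^2 .
\]

\medskip\noindent\emph{Step 4: testing.} Let $h=n^{-2/d}/12$ and $\eta=c_1h^k$, and put $p_x=Q(\eta\,\xi(x/h))$. By (ii), the derivatives of $u\mapsto Q(u)(y)$ up to order $k$ are bounded uniformly in $y$. The $x$-derivatives of $p_x(y)$ of orders $1,\dots,k$ are thus at most $C\eta h^{-k}$. If $c_1$ is small, every realization of $\xi$ gives a member of $\cP_k(\cK)$ with $f^\star=g(s)$. The distribution with $p_x\equiv\overline Q$ also belongs to $\cP_k(\cK)$, and it has $f^\star=T(\overline Q)$.

The probability that some two inputs are within distance $6h$ is at most $n^2(12h)^d/2=1/2$. Given inputs for which this does not happen, the outputs are i.i.d.\ with density $\overline Q$ after averaging over $\xi$. So the averaged law of the sample and its law under $p_x\equiv\overline Q$ are within $1/2$ in total variation. Under at least one of these laws, any estimator errs by at least $(T(\overline Q)-g(s))/2$ with probability at least $1/4$. By Step 3, this error is at least $c\,n^{-4k/d}$.
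\end{proof}

\begin{thebibliography}{99}

\bibitem{BB} F. Bellini and V. Bignozzi. On elicitable risk measures. \emph{Quantitative Finance}, 15:725--733, 2015.

\bibitem{BL} P. J. Bickel and E. L. Lehmann. Descriptive statistics for nonparametric models II. Location. \emph{Annals of Statistics}, 3:1045--1069, 1975.

\bibitem{DBBZ} F. Delbaen, F. Bellini, V. Bignozzi, and J. F. Ziegel. Risk measures with the CxLS property. \emph{Finance and Stochastics}, 20:433--453, 2016.

\bibitem{DFZ} T. Dimitriadis, T. Fissler, and J. Ziegel. Characterizing M-estimators. arXiv:2208.08108, 2022.

\bibitem{DPS} T. Dimitriadis, A. J. Patton, and P. W. Schmidt. Testing forecast rationality for measures of central tendency. arXiv:1910.12545, 2019.

\bibitem{Feng} Y. Feng. New insights into learning with correntropy based regression. arXiv:2006.11390, 2020.

\bibitem{FFS} Y. Feng, J. Fan, and J. A. K. Suykens. A statistical learning approach to modal regression. \emph{Journal of Machine Learning Research}, 21(2):1--35, 2020.

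\bibitem{FHSYS} Y. Feng, X. Huang, L. Shi, Y. Yang, and J. A. K. Suykens. Learning with the maximum correntropy criterion induced losses for regression. \emph{Journal of Machine Learning Research}, 16:993--1034, 2015.

\bibitem{FY} Y. Feng and Y. Ying. Learning with correntropy-induced losses for regression with mixture of symmetric stable noise. arXiv:1803.00183, 2018.

\bibitem{FD} D. A. Freedman and P. Diaconis. On inconsistent M-estimators. \emph{Annals of Statistics}, 10:454--461, 1982.

\bibitem{HF} C. Heinrich-Mertsching and T. Fissler. Is the mode elicitable relative to unimodal distributions? arXiv:2109.00464, 2021.

\bibitem{Ibragimov} I. A. Ibragimov. On the composition of unimodal distributions. \emph{Theory of Probability and Its Applications}, 1:255--260, 1956.

\bibitem{LPP} W. Liu, P. P. Pokharel, and J. C. Pr\'{\i}ncipe. Correntropy: properties and applications in non-Gaussian signal processing. \emph{IEEE Transactions on Signal Processing}, 55:5286--5298, 2007.

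\bibitem{Mizera} I. Mizera. On consistent M-estimators: tuning constants, unimodality and breakdown. \emph{Kybernetika}, 30:289--300, 1994.

\bibitem{NR} G. Noarov and A. Roth. The statistical scope of multicalibration. In \emph{International Conference on Machine Learning}, 2023.

\bibitem{Osband} K. H. Osband. \emph{Providing Incentives for Better Cost Forecasting}. PhD thesis, University of California, Berkeley, 1985.

\bibitem{RR} J. M. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine}, 16:285--319, 1997.

\bibitem{Rudin} W. Rudin. \emph{Functional Analysis}. McGraw-Hill, second edition, 1991.

\bibitem{SPWZ} I. Steinwart, C. Pasin, R. Williamson, and S. Zhang. Elicitation and identification of properties. In \emph{Conference on Learning Theory}, 2014.

\bibitem{Stone} C. J. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Annals of Statistics}, 10:1040--1053, 1982.

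\bibitem{WBCL} L. Wang, L. D. Brown, T. T. Cai, and M. Levine. Effect of mean on variance function estimation in nonparametric regression. \emph{Annals of Statistics}, 36:646--664, 2008.

\bibitem{Weber} S. Weber. Distribution-invariant risk measures, information, and dynamic consistency. \emph{Mathematical Finance}, 16:419--441, 2006.

\end{thebibliography}

\end{document}
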